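\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\esc}{\mathrm{esc}}
\newcommand{\indi}[1]{\mathbf{1}\{#1\}}

\title{Optimistic Reinforcement Learning in Metric Spaces:\\ Zooming on Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For episodic MDPs with a Lipschitz optimal Q-function, the best known instance-dependent regret bounds are governed by a zooming dimension. This quantity counts every state, whether or not a good policy ever goes there, so it cannot remove the dimension of the state space from the rate. \citet{sinclair23} left open the problem of finding a complexity measure that accounts for the states actually visited. We solve it with a measure based on covering the near-optimal \emph{trajectories}, up to an escape probability, and we show that it bounds the regret of an optimistic Q-learning algorithm. The resulting rate is never worse than the zooming rate, and it can be $\sqrt{T}$ in any state dimension. The analysis applies the target trick of \citet{tirinzoni22opt} to realized trajectories, which eliminates its dependence on minimal visitation probabilities. We also prove a local minimax lower bound, matching up to logarithms, around \emph{every} Lipschitz MDP whose transitions are each deterministic or mixing, for any initial distribution. An example shows that this restriction cannot be dropped from the lower bound.
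\end{abstract}

\section{Introduction}

We study regret minimization in an episodic Markov Decision Process (MDP) $\cM=(\cS,\cA,(p_h,r_h)_{h\in[H]},\nu_1,H)$ whose state and action spaces are compact metric spaces. We write $z=(s,a)$ for a point of $\cZ:=\cS\times\cA$, which carries a product metric of diameter at most $1$. An episode begins with $s_1\sim\nu_1$. At stage $h$, the pair $z_h=(s_h,a_h)$ produces a reward in $[0,1]$ with mean $r_h(z_h)$ and a state $s_{h+1}\sim p_h(\cdot|z_h)$. A policy $\pi$ chooses $a_h$ as a measurable function of $s_1,\dots,s_h$. Its expected total reward is $V^\pi$, and $V^\star:=\max_\pi V^\pi$. The optimal value functions are given by $V^\star_{H+1}=0$ and
\[
Q_h^\star(z)=r_h(z)+\int V_{h+1}^\star(s')\,p_h(ds'|z),\qquad V_h^\star(s)=\max_{a\in\cA}Q_h^\star(s,a).
\]
Our standing assumption is that each $Q_h^\star$ is $L$-Lipschitz for a known $L>0$. The \emph{value gap} of a pair is $\Delta_h(s,a):=V^\star_h(s)-Q^\star_h(s,a)$, and the \emph{gap of a trajectory} $(z_1,\dots,z_H)$ is $\Gamma:=\sum_{h}\Delta_h(z_h)\in[0,H^2]$. An agent that plays policies $\pi^1,\dots,\pi^T$, each chosen from the earlier episodes, has regret
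\[
\cR_\cM(T):=\sum_{t=1}^T\big(V^\star-V^{\pi^t}\big)=\sum_{t=1}^T\bE^{\pi^t}[\Gamma],
\]
where the second equality follows by telescoping.

On the cube $\cZ=[0,1]^{d_\cS}\times[0,1]^{d_\cA}$, the worst-case regret is of order $T^{(d+1)/(d+2)}$ with $d:=d_\cS+d_\cA$, and adaptive discretization attains it \citep{sinclair19}. In bandits, the same technique replaces $d$ by the \emph{zooming dimension}, which measures the size of the set of near-optimal arms \citep{kleinberg19,bubeck11,slivkins14}. \citet{cao20} and \citet{sinclair23} extended this to MDPs. They obtain regret $\widetilde O(T^{(d_z+1)/(d_z+2)})$ when, at each scale $\eps$, the sets $\{z:\Delta_h(z)\lesssim H\eps\}$ can be covered by $O(\eps^{-d_z})$ cells of diameter $\eps$.

These bounds adapt to the actions only. Every state has an action with zero value gap, so on the cube $d_z\ge d_\cS$ for \emph{every} MDP. This is so even if all good policies stay next to a single trajectory. \citet[Section~2.4]{sinclair23} point out this limitation. They observe in experiments that their algorithms refine the state space only where the optimal policy goes, and they leave open how to express this in a complexity measure and prove a gain in the state dimension.

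In finite MDPs, gaps that account for the cost of reaching a state are known: the return gaps of \citet{dann21} and \citet{tirinzoni22det}, and the conditional return gaps of \citet{tirinzoni22opt}. The last of these works analyzes optimism with a \emph{target trick}. It charges each episode to the most uncertain pair that the current policy can reach, and compares the uncertainty at this one pair with the sub-optimality of the whole policy. The price is the inverse of the smallest positive visitation probability, which has no useful analogue in continuous spaces.

\paragraph{Contributions}
Our first result solves the problem of \citet{sinclair23}. For a set $C$ of cells, let $\esc_\gamma(C)$ be the largest probability, over policies, that a trajectory has gap at most $\gamma$ and yet leaves $C$. Theorem~\ref{th:upper} shows that an optimistic algorithm, which we call Zoom-Q, has regret at most
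\[
\Phi_\lambda(T):=\sup_{\eps}\ \min_{C\text{ at scale }\eps}\left\{\frac{|C|}{\eps}+T\eps\cdot\esc_{\lambda\eps}(C)\right\},\qquad\lambda=16LH,
\]
up to factors logarithmic in $T$ and polynomial in $H$. No assumption is made on the transitions. The bound yields a dimension $d_\star\le d_z$ that can be $0$ however large $d_\cS$ is. To prove it, we choose the target along the trajectory that was actually observed, instead of in the support of the policy.

Our second result is that $\Phi$ cannot be improved, instance by instance, on a large class. Theorem~\ref{th:lower} applies to any Lipschitz MDP on the cube in which each transition is either deterministic or mixing. Around any such MDP it constructs a family of vanishing reward perturbations whose minimax regret equals $\Phi$ up to logarithms. The class includes deterministic control from a random initial state, as well as continuous-action contextual bandits with any context distribution. Proposition~\ref{prop:counter} shows that the lower bound can fail for other transitions.

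\section{The Zoom-Q Algorithm}\label{sec:algo}

A \emph{scale} is a number $\eps\in\{1,\frac12,\frac14,\dots\}$. For each scale we are given a partition $\cB_\eps$ of $\cZ$ into Borel rectangles of diameter at most $\eps$, called cells. We require that $\cB_1=\{\cZ\}$ and that each cell of $\cB_\eps$ is a union of at most $\Lambda$ cells of $\cB_{\eps/2}$, its children. Cells of different scales are regarded as distinct. On the cube we always use the sup-norm and dyadic cubes, so that $\Lambda=2^d$. Given $T$ and $\delta\in(0,1)$, set
\[
\iota:=\log(6HT/\delta),\qquad m:=\max\big\{H,\lceil H^2\iota/(2L^2)\rceil\big\}.
\]
Separately at each stage, a cell of scale $\eps$ collects samples in consecutive \emph{batches} of sizes
\[
n_1=m/\eps^2,\qquad n_{i+1}=\min\big\{\lfloor(1+1/H)n_i\rfloor,\ 4\Lambda m/\eps^2\big\}.
\]
The first batch of size $4\Lambda m/\eps^2$ is its final one. A cell is \emph{ready} once it has completed its first batch and \emph{full} once it has completed its final batch. Episode $t$ has three steps.
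\begin{itemize}
\item \textbf{Estimation.} For $h\in[H]$ and $z\in\cZ$, take the finest cell containing $z$ that is ready at stage $h$, and let $\eps$ be its scale. Define $\overline Q_h^t(z)$ as the mean of its most recently completed batch plus $2L\eps$. If no cell is ready, $\overline Q_h^t(z):=H$. Let $\overline V_h^t(s):=\max_a\overline Q_h^t(s,a)$ and $\overline V^t_{H+1}:=0$.
\item \textbf{Sampling.} Play $\pi_h^t(s)\in\arg\max_a\overline Q^t_h(s,a)$, and observe pairs $z_h^t=(s_h^t,a_h^t)$ and rewards $R_h^t$.
\item \textbf{Update.} For each $h$, give the sample $R_h^t+\overline V_{h+1}^t(s_{h+1}^t)$ to the coarsest cell containing $z_h^t$ that is not full at stage $h$.
\end{itemize}
The ingredients of this algorithm are known. It is optimistic Q-learning \citep{jin18} on an adaptive partition \citep{sinclair19}, with the geometrically growing batches of \citet{zhang20}. As in the corrected version of \citet{cao20}, a child never inherits samples from its parent. Our novelty lies in the analysis.

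\section{An Instance-dependent Analysis of Zoom-Q}\label{sec:analysis}

We begin with the complexity measure. A trajectory \emph{leaves} a set $C\subset[H]\times\cB_\eps$ if $z_h\in B$ for some $(h,B)\in([H]\times\cB_\eps)\setminus C$. For real $\gamma,\lambda,T>0$, let
\begin{align}
\esc_\gamma(C)&:=\sup_\pi\ \bP^\pi\big(\Gamma\le\gamma\text{ and the trajectory leaves }C\big),\nonumber\\
\Phi_\lambda(T)&:=\sup_{\eps}\ \min_{C\subset[H]\times\cB_\eps}\left\{\frac{|C|}{\eps}+T\eps\cdot\esc_{\lambda\eps}(C)\right\}.\label{eq:phi}
\end{align}
The two terms correspond to two ways of treating a cell. Learning its value to accuracy $\eps$ takes about $\eps^{-2}$ visits, each of which may cost $\eps$. Ignoring it costs $\eps$ whenever a near-optimal trajectory passes through it.

Setting the second term to zero gives a simpler quantity. Call a trajectory \emph{feasible} if $s_1\in\operatorname{supp}\nu_1$ and $s_{h+1}\in\operatorname{supp}p_h(\cdot|z_h)$ for all $h<H$. The \emph{path gap} $\Gamma_h(z)$ is the infimum of $\Gamma$ over the feasible trajectories with $z_h=z$, with $\inf\emptyset=+\infty$.

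\begin{proposition}\label{prop:compare}
(a) For all $h$ and $z$, $\Gamma_h(z)\ge\Delta_h(z)$. In a finite MDP with a fixed initial state, $\Gamma_h(z)$ is also at least the conditional return gap of \citet{tirinzoni22opt}.

(b) Suppose that for all $h$ and $\eps$, at most $c\,\eps^{-d_\star}$ cells of $\cB_\eps$ meet $\{z:\Gamma_h(z)\le\lambda\eps\}$. Then
\[
\Phi_\lambda(T)\le(cH)^{\frac1{d_\star+2}}\,T^{\frac{d_\star+1}{d_\star+2}}.
\]
\end{proposition}
\begin{proof}
The first inequality holds because value gaps are non-negative. The conditional return gap is the minimum, over Markov policies $\pi$ that can reach $z$ at stage $h$, of the largest loss in value of $\pi$ from any state and stage that it can reach. Given a feasible trajectory through $z$, let $\pi$ copy its actions on its states and be greedy for $Q^\star$ elsewhere. This policy can reach $z$. Its value gap at any stage $j$ is at most $\Delta_j(z_j)$, so its loss from anywhere is at most $\Gamma$. This proves (a).

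For (b), let $C$ consist of the cells in the statement. Trajectories are almost surely feasible, so $\esc_{\lambda\eps}(C)=0$. Using either $C$ or $\emptyset$, the minimum in \eqref{eq:phi} is at most $\min\{cH\eps^{-d_\star-1},T\eps\}$. Bound this by the geometric mean with weights $\frac1{d_\star+2}$ and $\frac{d_\star+1}{d_\star+2}$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $\lambda:=16LH$, $W:=20\Lambda Hm$ and $J:=\lfloor\log_4T\rfloor+1$. In any MDP with $L$-Lipschitz $Q^\star_1,\dots,Q^\star_H$, with probability at least $1-\delta$, Zoom-Q satisfies
\[
\cR_\cM(T)\le2\lambda JW\,\Phi_\lambda(2T/W)+8H^2m+(4\lambda+2H^2)\iota .
\]
\end{theorem}

Since $2T/W\le T$, the regret is $\widetilde O(\Phi_\lambda(T))$ for fixed $H$, $L$ and $\Lambda$. The algorithm needs no knowledge of $\Phi_\lambda$ or of the sets $C$. We compare the bound with earlier ones and then prove it.

\paragraph{Comparison to \citet{cao20} and \citet{sinclair23}}
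Under the condition of Proposition~\ref{prop:compare}(b), with $L$, $c$ and $\Lambda$ treated as constants, Theorem~\ref{th:upper} reads
\[
\cR_\cM(T)=\widetilde O\Big(H^{1+\frac4{d_\star+2}}\,T^{\frac{d_\star+1}{d_\star+2}}+H^4\Big).
\]
On the cube, $\Gamma_h\ge\Delta_h$ allows us to take $d_\star\le d_z$, so we recover their exponent of $T$.\footnote{These works allow adversarial initial states. So does our proof, if regret is measured from the chosen initial states and the supremum defining $\esc$ also ranges over them. The lower bound of \citet{sinclair23} concerns the worst instance with a given $d_z$, so it does not conflict with our result.}

The improvement can be large. Take deterministic Lipschitz dynamics on the cube, a fixed initial state and a feasible reference trajectory $(z_h^\circ)_h$. Let $r_h(z)=\frac34-\frac12\|z-z^\circ_h\|^\beta$ with $\beta\ge1$. A feasible trajectory has $\Gamma=\frac12\sum_h\|z_h-z_h^\circ\|^\beta$. Hence $\{\Gamma_h\le\lambda\eps\}$ lies in a ball of radius $(2\lambda\eps)^{1/\beta}$, and we can take $d_\star=d(1-1/\beta)$. For $\beta=1$ the regret is $\widetilde O(\sqrt T)$, with the dimension entering only through the constants. The earlier bounds are at least $T^{(d_\cS+1)/(d_\cS+2)}$. The gain is not due to unreachable states, since the example allows $s_{h+1}=a_h$.

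\paragraph{The role of the escape probability}
A gap defined through supports is ruined by arbitrarily rare disturbances, whereas $\Phi_\lambda$ is not. Let $d_\cA=d_\cS$, $s_1=0$ and $r_h(s,a)=\frac34-\frac14(\|s\|+\|a\|)$. Let $s_{h+1}$ be uniform on $\cS$ with probability $p>0$, and equal to $a_h$ otherwise. The action $0$ is always optimal and $\Delta_h(s,a)\ge\|a\|/4$. After stage $1$, every pair $(s,0)$ has zero path gap, so Proposition~\ref{prop:compare} gives nothing below $d_\cS$.

Now consider three sets $C$: the empty set, the cells meeting $\{\|a\|\le4\lambda\eps\}$, and the cells meeting $\{\|z\|\le4\lambda\eps\}$. Their escape probabilities are at most $1$, $0$ and $Hp$. The minimum in \eqref{eq:phi} is thus $O(\min\{T\eps,\ \eps^{-d_\cS-1},\ \eps^{-1}+pT\eps\})$. Uniformly in $p$, this gives
\[
\Phi_\lambda(T)=O\Big(\sqrt T+(pT)^{\frac{d_\cS+1}{d_\cS+2}}\Big).
\]

\paragraph{Other related techniques}
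Absorbing small bonuses into the gaps is the clipping idea of \citet{simchowitz19}. \citet{dann21} applied it, in finite MDPs, to the gaps accumulated along a trajectory. \citet{slivkins14} used covering numbers that ignore outlying contexts in bandits, where the agent has no control over them. For average rewards, \citet{kar24} zoom in a space of policies. \citet{kar25} charge episodes to ``key cells'', which resemble targets, but their rate still contains $d_\cS$.

\subsection{Proof of Theorem~\ref{th:upper}}

The lemmas used here are proved in Appendix~\ref{app:upper}. Let $\Gamma^t$ be the gap of the $t$-th trajectory. Episode $t$ \emph{uses} $(h,B)$ if $\overline Q^t_h(z^t_h)$ is computed from the cell $B$. The root is ready after $m$ episodes, so each later episode uses one cell per stage. For $t>m$, the \emph{target} of episode $t$ is a coarsest cell that it uses, and $\rho^t$ is the scale of the target. The first lemma limits how often a cell can be a target.

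\begin{lemma}\label{lem:uses}
A pair $(h,B)$ with $B\in\cB_\eps$ is used in at most $W/\eps^2$ episodes.
\end{lemma}

The second one says that, in total, the targets pay for the gaps of entire trajectories.

\begin{lemma}\label{lem:gap-vs-target}
With probability at least $1-\delta/3$, $\ \sum_{t\le T}\Gamma^t\le2H^2m+\frac\lambda2\sum_{m<t\le T}\rho^t$.
\end{lemma}

We always have $\lambda\rho^t\le\Gamma^t+\lambda\rho^t\indi{\Gamma^t\le\lambda\rho^t}$. Substituting this in Lemma~\ref{lem:gap-vs-target} and rearranging gives
\begin{equation}\label{eq:target}
\sum_{t\le T}\Gamma^t\le4H^2m+\lambda\sum_{m<t\le T}\rho^t\,\indi{\Gamma^t\le\lambda\rho^t}.
\end{equation}
So we only have to count the episodes whose trajectory is near-optimal at the scale of their own target.

A ready cell of scale $\eps$ has received at least $\eps^{-2}$ samples. Hence $\rho^t$ is one of the $J$ scales $\eps\ge T^{-1/2}$, and all sums over $\eps$ below range over these. For each of them, let $C_\eps$ attain the minimum in \eqref{eq:phi} with $2T/W$ in place of $T$. Define
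\[
X^t:=\sum_\eps\eps\,\indi{\Gamma^t\le\lambda\eps\text{ and trajectory }t\text{ leaves }C_\eps}\in[0,2].
\]
Consider an episode with $\rho^t=\eps$ and $\Gamma^t\le\lambda\eps$. Its trajectory passes through its target. So either the target belongs to $C_\eps$, or the trajectory leaves $C_\eps$ and $\rho^t\le X^t$. By Lemma~\ref{lem:uses}, the first case occurs at most $W|C_\eps|/\eps^2$ times.

The sets $C_\eps$ are not random, so the mean of $X^t$ given the past is at most $\sum_\eps\eps\cdot\esc_{\lambda\eps}(C_\eps)$. By Lemma~\ref{lem:mult}, with probability at least $1-\delta/3$,
\begin{align*}
\sum_{m<t\le T}\rho^t\,\indi{\Gamma^t\le\lambda\rho^t}
&\le\sum_\eps\left(\frac{W|C_\eps|}\eps+2T\eps\cdot\esc_{\lambda\eps}(C_\eps)\right)+2\iota
\le JW\,\Phi_\lambda(2T/W)+2\iota .
\end{align*}
The same lemma gives $\cR_\cM(T)\le2\sum_t\Gamma^t+2H^2\iota$ with probability at least $1-\delta/3$. Combining these two bounds with \eqref{eq:target} proves the theorem. \qed

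\section{On the Instance-wise Optimality of the Bound}\label{sec:lower}

The zooming dimension is optimal for the worst instance having that dimension, and yet it can be far too large for a given instance. To rule out the same defect for $\Phi_\lambda$, we need a lower bound near each instance. We work on the cube. There, $\lambda$ affects $\Phi_\lambda$ only through a constant factor for $\lambda\ge1$ (Lemma~\ref{lem:phi}), so we write $\Phi^\cM$ for the function $\Phi_1$ of an MDP $\cM$.

\begin{assumption}\label{as:lip}
$\cZ=[0,1]^{d_\cS}\times[0,1]^{d_\cA}$ with $d_\cA\ge1$. Rewards are Bernoulli with $L_r$-Lipschitz means in $[\frac14,\frac34]$. Each map $z\mapsto p_h(\cdot|z)$ is $L_p$-Lipschitz for the $1$-Wasserstein distance.
\end{assumption}

\begin{assumption}\label{as:dyn}
For some $\kappa\ge1$, each kernel $p_h$ with $h<H$ is either deterministic or \emph{mixing}. The latter means that some probability measure $\nu_{h+1}$ satisfies $\kappa^{-1}\nu_{h+1}\le p_h(\cdot|z)\le\kappa\,\nu_{h+1}$ for all $z$.
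\end{assumption}

The two kinds of kernels may alternate in any order, and the measures $\nu_h$, including $\nu_1$, are arbitrary.

\begin{theorem}\label{th:lower}
There are positive constants $c,K,L_1,T_0$, depending only on $(d,H,L_r,L_p,\kappa)$, with the following property. Let $\cM$ satisfy Assumptions~\ref{as:lip} and~\ref{as:dyn}, let $T\ge T_0$, and write $\Phi:=\Phi^\cM(T)$. Then there are a positive integer $T'\le T$ and a finite family $\cF$ of MDPs such that:
\begin{enumerate}
\item[(i)] each $\cM'\in\cF$ is obtained from $\cM$ by adding to the mean reward of one stage an $L_1$-Lipschitz function with values in $[0,K\Phi^{-1/(d+1)}]$, and has $L_1$-Lipschitz optimal Q-functions;
\item[(ii)] every algorithm, even one that knows $\cM$ and $\cF$, satisfies
\[
\max_{\cM'\in\cF}\bE[\cR_{\cM'}(T)]\ \ge\ \max_{\cM'\in\cF}\bE[\cR_{\cM'}(T')]\ \ge\ c\,\Phi/\log^6T;
\]
\item[(iii)] $\Phi^{\cM'}(T')\le K\,\Phi\log^{2d+2}T$ for every $\cM'\in\cF$;
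\item[(iv)] $\Phi^\cM(T')\ge c\,\Phi/\log^2T$.
\end{enumerate}
\end{theorem}

Since $\Phi\ge\sqrt T/2$ (Lemma~\ref{lem:phi}), the perturbations in (i) vanish as $T$ grows. By (iii), the lower bound does not come from instances that are much more complex than $\cM$. By (iv), $T'$ can be much smaller than $T$ only if $\Phi^\cM$ is nearly flat between the two.

\begin{corollary}\label{cor:minimax}
The minimax expected regret over $\cF$ in $T'$ episodes is $\widetilde\Theta(\Phi^\cM(T))$, and Zoom-Q with $L=L_1$ attains it. If $\Phi^\cM(t)=\widetilde\Theta(t^\beta)$ for some $\beta$, the same holds in $T$ episodes.
\end{corollary}
\begin{proof}
The lower bounds are (ii). For the upper bound, apply Theorem~\ref{th:upper} with $\delta=1/T$, then Lemma~\ref{lem:phi} and (iii). If $\Phi^\cM(t)=\widetilde\Theta(t^\beta)$, then $\beta\ge\frac12$ and (iv) forces $T/T'$ to be polylogarithmic. We then use $\Phi^{\cM'}(T)\le(T/T')\,\Phi^{\cM'}(T')$.
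\end{proof}

Instance-wise lower bounds are known for Lipschitz problems without states, such as certified optimization \citep{bachoc21} and bandits \citep{potfer26}. The new difficulty here is that each starting state reaches its own set of cells near-optimally, and these sets overlap in an arbitrary way. A likely state may explore on behalf of an unlikely one. Also, a state with many rewarded cells in reach needs to find only one of them. In Appendix~\ref{app:lower}, two pigeonhole arguments remove the cells responsible for these effects. We then place reward bumps at random on the remaining cells, and give each bump a hidden sign that determines the best action on it.

Some condition such as Assumption~\ref{as:dyn} is needed, as the following result shows. Its proof is in Appendix~\ref{app:counter}.

\begin{proposition}\label{prop:counter}
There is an MDP $\cM$ satisfying Assumption~\ref{as:lip}, with $\Phi^\cM(T)\ge T^{4/5}/4$, for which the following holds. For any constants $K$ and $L_1$, some algorithm has expected regret $\widetilde O(T^{4/5-1/35})$ on every perturbation of $\cM$ of the form (i).
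\end{proposition}

\section{Discussion}

The regret of optimistic adaptive discretization is controlled by the number of cells that near-optimal trajectories are likely to visit. This gives the gain in the state dimension sought by \citet{sinclair23}, assuming only that $Q^\star$ is Lipschitz. When each transition is deterministic or mixing, the same quantity is the local minimax regret up to logarithms, whatever the Lipschitz rewards and the initial distribution.

Our bounds match in their dependence on $T$ and on the instance. They do not match in $H$ or $L$, and the constants are exponential in $d$. The perturbed MDPs of Theorem~\ref{th:lower} may also have a Lipschitz constant $L_1$ larger than that of $\cM$.

For general transitions we have an upper bound but no characterization. In Proposition~\ref{prop:counter}, an agent that knows the dynamics evaluates many policies from the states visited by a few others, which no covering argument captures. It remains open what the local complexity is in that case, and whether it can be attained without knowing the dynamics.

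\appendix

\section{Proofs of Section~\ref{sec:analysis}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:uses}}

When an episode uses a cell, we say that it uses the cell's most recently completed batch. We claim that
\begin{equation}\label{eq:batch}
\text{a batch of size $n$ is used at most $(1+1/H)n$ times.}
\end{equation}
Let the batch belong to $B\in\cB_\eps$. All ancestors of $B$ are full, because $B$ has received samples. If the batch is not the final one, each use adds a sample to the next batch of $B$, which has size at most $(1+1/H)n$ and replaces it once completed. If it is the final one, each use adds a sample to the first batch of a child that is not yet ready. This can happen at most $\Lambda\cdot4m/\eps^2=n$ times. This proves \eqref{eq:batch}.

Let $n_1,\dots,n_I$ be the batch sizes of $B$. The same argument shows that $B$ is used at most $n_2+\dots+n_I+n_I$ times. For $i\le I-2$ we have $n_{i+1}-n_i=\lfloor n_i/H\rfloor\ge n_i/(2H)$, since $n_i\ge H$. Hence $\sum_{i\le I-2}n_i\le2Hn_I$. The number of uses is at most $(2H+3)n_I\le5Hn_I=W/\eps^2$. \qed

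\subsection{Proof of Lemma~\ref{lem:gap-vs-target}}

Define
\[
\xi_h^t:=R_h^t+V^\star_{h+1}(s^t_{h+1})-Q_h^\star(z_h^t),\qquad e_h^t:=\overline V^t_h(s_h^t)-V_h^\star(s_h^t).
\]
The sample produced at stage $h$ of episode $t$ equals $Q^\star_h(z_h^t)+\xi_h^t+e^t_{h+1}$. Given the history up to $z_h^t$, the variable $\xi_h^t$ is centered and lies in an interval of length $H$. The same history determines which batch receives the sample.

Fix $(h,t)$ and suppose that this sample opens a batch. The planned size $n$ of that batch is then determined. By the Azuma--Hoeffding inequality for predictably selected increments, the probability that the batch is completed and its average of $\xi_h$ exceeds $H\sqrt{\iota/(2n)}$ in absolute value is at most $2e^{-\iota}$. At scale $\eps$ we have $n\ge m/\eps^2$, so this threshold is at most $L\eps$.

Take a union bound over the $HT$ pairs $(h,t)$, and recall that $Q_h^\star$ varies by at most $L\eps$ on a cell of scale $\eps$. With probability at least $1-\delta/3$, whenever $\overline Q^t_h(z)$ is computed from a batch at scale $\eps$ formed in a set of episodes $\mathcal I$,
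\begin{equation}\label{eq:sandwich}
0\le\overline Q_h^t(z)-Q^\star_h(z)-\frac1{|\mathcal I|}\sum_{j\in\mathcal I}e_{h+1}^j\le4L\eps .
\end{equation}
All $j\in\mathcal I$ are smaller than $t$, and the default estimate $H$ is optimistic. Induction on $t$ therefore gives $\overline Q^t_h\ge Q_h^\star$ and $e_h^t\ge0$.

Since $a_h^t$ is greedy, $e_h^t+\Delta_h(z_h^t)=\overline Q_h^t(z_h^t)-Q^\star_h(z_h^t)$. This is at most $H$ for $t\le m$. For $t>m$ we apply \eqref{eq:sandwich} with $\eps\le\rho^t$. Each sample belongs to a single batch, so by \eqref{eq:batch} each $e^j_{h+1}$ has total weight at most $1+1/H$ in the sum over $t$. With $E_h:=\sum_te^t_h$, we obtain
\[
E_h+\sum_{t\le T}\Delta_h(z_h^t)\le Hm+4L\sum_{m<t\le T}\rho^t+(1+1/H)E_{h+1}.
\]
Multiply by $(1+1/H)^{h-1}$ and sum over $h$. The terms $E_h$ telescope, with $E_1\ge0$ and $E_{H+1}=0$. Each weight is at least $1$, and their sum is at most $(e-1)H\le2H$. Hence $\sum_t\Gamma^t\le2H^2m+8LH\sum_{t>m}\rho^t$. \qed

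\subsection{Other results}

\begin{lemma}\label{lem:mult}
Let $X_1,\dots,X_T\in[0,b]$ be adapted random variables with conditional means $\mu_t$. Each of the inequalities $\sum_tX_t\le2\sum_t\mu_t+b\iota$ and $\sum_t\mu_t\le2\sum_tX_t+2b\iota$ holds with probability at least $1-e^{-\iota}$.
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So the exponentials of the partial sums of $(X_t-2\mu_t)/b$ and of $(\mu_t/2-X_t)/b$ are supermartingales. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:phi}
$\Phi_\lambda(T)$ is non-decreasing in $\lambda$ and $T$, and $\Phi_\lambda(bT)\le b\,\Phi_\lambda(T)$ for $b\ge1$. For $T\ge1$, $\Phi_\lambda(T)\ge\max\{1,\sqrt T/2\}$. On the cube, for $\lambda,T\ge1$,
\[
\Phi_\lambda(T)\le H(2\lambda)^{d+1}\Phi_1(T).
\]
\end{lemma}
\begin{proof}
The first sentence follows directly from \eqref{eq:phi}. An optimal policy has $\Gamma=0$ almost surely, so $\esc_\gamma(\emptyset)=1$. The minimum in \eqref{eq:phi} is therefore at least $\min\{1/\eps,T\eps\}$. Taking $\eps=1$, and then the scale in $(T^{-1/2}/2,T^{-1/2}]$, gives the lower bound.

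For the last claim, let $b\in[\lambda,2\lambda)$ be a power of $2$ and fix a scale $\eps$. If $b\eps>1$, the set of all cells costs $H\eps^{-d-1}\le Hb^{d+1}$. Otherwise, take an optimal set for $\Phi_1(T)$ at scale $b\eps$ and split each of its cells into $b^d$ cells of scale $\eps$. The first term of \eqref{eq:phi} is multiplied by $b^{d+1}$. The second does not increase, because $\lambda\eps\le b\eps$.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $(d,H,L_r,L_p,\kappa)$. By Kantorovich duality and backward induction, every $Q_h^\star$ is Lipschitz with constant $L_0:=L_r\sum_{j=0}^{H-1}L_p^j$.

\paragraph{Choice of a scale and a stage}
The minimum in \eqref{eq:phi} is at most $T\eps$, so the supremum defining $\Phi$ is attained at some scale $\eps$, which we fix. Using the empty set and the set of all cells gives $\Phi\le T\eps$ and $\Phi\le H\eps^{-d-1}$. Since $\Phi\ge\sqrt T/2$,
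\begin{equation}\label{eq:eps}
1/(2\sqrt T)\le\eps\le(H/\Phi)^{1/(d+1)}.
\end{equation}
In particular $3\eps\le\frac18$ when $T_0$ is large enough. Set
\[
N:=\frac{\eps\Phi}{2H},\qquad\theta_0:=\frac{\Phi}{2H\kappa T\eps}\in\Big[\frac1{4H\kappa\sqrt T},\frac12\Big].
\]

For a stage $h$, let $h_0\le h$ be the smallest stage such that $p_{h_0},\dots,p_{h-1}$ are all deterministic, and let $\nu:=\nu_{h_0}$. By Assumption~\ref{as:dyn}, the law of $s_{h_0}$ given everything that precedes it lies between $\nu/\kappa$ and $\kappa\nu$. A \emph{segment from} $x\in\cS$ is a sequence $w=(z_{h_0},\dots,z_h)$ that starts at $s_{h_0}=x$ and follows the deterministic transitions. Its gap is
\begin{equation}\label{eq:segment}
\Gamma(w):=\sum_{j=h_0}^h\Delta_j(z_j)=V^\star_{h_0}(x)-\sum_{j=h_0}^{h-1}r_j(z_j)-Q^\star_h(z_h).
\end{equation}
Let $Y$ be the set of centers of the cells of $\cB_\eps$. For $y\in Y$, define
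\[
g(y|x):=\min_{w\text{ from }x}\big\{\Gamma(w)+\|z_h-y\|\big\},\qquad Y_\gamma(x):=\{y\in Y:g(y|x)\le\gamma\}.
\]
This is the minimum of a continuous function over a compact set of action sequences. So $g(y|\cdot)$ is continuous, and a minimizer can be chosen measurably in $x$.

We claim that for some stage $h$,
\begin{equation}\label{eq:stage}
\nu\{x:Y_{2\eps}(x)\not\subset C\}\ge\theta_0\qquad\text{for all }C\subset Y\text{ with }|C|\le N.
\end{equation}
Otherwise, choose a violating set at each stage and collect the corresponding cells, of which there are at most $HN$. If a trajectory with $\Gamma\le\eps$ visits the cell centered at $y$ at stage $h$, then $y\in Y_{2\eps}(s_{h_0})$. The collection thus has $\esc_\eps<H\kappa\theta_0$. Its cost in \eqref{eq:phi} is less than $HN/\eps+T\eps H\kappa\theta_0=\Phi$, a contradiction. We fix a stage $h$ satisfying \eqref{eq:stage}.

\paragraph{Choice of the cells to perturb}
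Let $\ell$ be the smallest integer with $2^\ell>\max\{|Y|,1/\theta_0\}$, so that $2\le\ell\lesssim\log T$. Set
\[
\eta:=\frac{\eps}{\ell(\ell+1)},\qquad N':=\frac N{2\ell^2}.
\]

\begin{lemma}\label{lem:regular}
There are $D\subset Y$, $\theta\in[\theta_0,1]$, $\alpha\in[2\eps,3\eps-2\eta]$ and an integer $i\ge0$ such that, with $D_\gamma(x):=Y_\gamma(x)\cap D$:
\begin{enumerate}
\item[(a)] the set $X:=\{x:D_{\alpha+2\eta}(x)\ne\emptyset\}$ has $\nu(X)\le2\theta$;
\item[(b)] for all $O\subset D$ with $|O|\le N'$,
\[
\nu\big\{x:\ |D_\alpha(x)\setminus O|\ge2^i\text{ and }|D_{\alpha+\eta}(x)|<2^{i+1}\big\}\ge\theta/\ell;
\]
\item[(c)] $\nu\{x:Y_{3\eps}(x)\not\subset C\}\ge\theta$ for all $C\subset Y$ with $|C|\le N/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $k=0,\dots,\ell$, let $\gamma_k:=2\eps+k(\ell+1)\eta\le3\eps$ and $N_k:=N-k\ell N'\ge N/2$. Define
\[
\vartheta_k:=\min_{|C|\le N_k}\nu\{x:Y_{\gamma_k}(x)\not\subset C\}.
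\]
This sequence is non-decreasing, and it lies in $[\theta_0,1]$ by \eqref{eq:stage}. Since $2^\ell\theta_0>1$, some $k<\ell$ has $\vartheta_{k+1}\le2\vartheta_k$. Set $\theta:=\vartheta_k$, which gives (c). Let $C_1$ attain the minimum defining $\vartheta_{k+1}$.

Next, for $j=0,\dots,\ell$, define
\[
\tau_j:=\min_{|C|\le(\ell-j)N'}\nu\big\{x:|Y_{\gamma_k+j\eta}(x)\setminus(C_1\cup C)|\ge2^j\big\}.
\]
We have $\tau_0\ge\theta$ because $N_{k+1}+\ell N'=N_k$, and $\tau_\ell=0$ because $2^\ell>|Y|$. So some $i<\ell$ has $\tau_i-\tau_{i+1}\ge\theta/\ell$. Let $C_2$ attain the minimum defining $\tau_{i+1}$. Set $D:=Y\setminus(C_1\cup C_2)$ and $\alpha:=\gamma_k+i\eta$.

Since $\alpha+2\eta\le\gamma_{k+1}$, every $x\in X$ has $Y_{\gamma_{k+1}}(x)\not\subset C_1$. This gives (a). In (b) we have $|C_2\cup O|\le(\ell-i)N'$, so the first condition holds on a set of measure at least $\tau_i$. The second fails on a set of measure exactly $\tau_{i+1}$.
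\end{proof}

\paragraph{The family $\cF$ and proof of (i)}
Let $\psi(s,a)$ be a triangle wave in the first coordinate of $a$, with range $[-\eta,\eta]$ and period $\eta/(2L_0+2)$. It is $8(L_0+1)$-Lipschitz. For $\sigma\in\{-1,0,1\}^D$, define
\[
u_\sigma(z):=\max\Big\{0,\ \max_{y\in D:\,\sigma_y\ne0}\big(\alpha-\|z-y\|+\sigma_y\psi(z)\big)\Big\}\in[0,3\eps].
\]
Let $\cM_\sigma$ be $\cM$ with $r_h$ replaced by $r_h+u_\sigma$, and let $\cF$ be the set of all $\cM_\sigma$. The means stay in $[\frac14,\frac78]$, and $u_\sigma$ is $(8L_0+9)$-Lipschitz. Together with \eqref{eq:eps}, this proves (i) with $L_1:=(L_r+8L_0+9)\sum_{j=0}^{H-1}L_p^j$.

Let $U_y:=\{z:\|z-y\|\le\alpha+\eta\}$ and $U:=\bigcup_{y\in D}U_y$. Outside $U_y$ the function $u_\sigma$ does not depend on $\sigma_y$, and outside $U$ it vanishes. Since $\alpha+\eta\le3\eps$, each point lies in at most $7^d$ of the sets $U_y$.

In $\cM_\sigma$, the optimal Q-function at stage $h$ is $Q_h^\star+u_\sigma$. By \eqref{eq:segment}, the optimal value of $x$ at stage $h_0$ increases by
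\[
G_\sigma(x):=\max_{w\text{ from }x}\{u_\sigma(z_h)-\Gamma(w)\}\in[0,3\eps],
\]
and the gap of a segment $w$ from $x$ becomes
\begin{equation}\label{eq:newgap}
\Gamma_\sigma(w)=G_\sigma(x)+\Gamma(w)-u_\sigma(z_h).
\end{equation}
Write $\sigma^{y,+}$ and $\sigma^{y,-}$ for $\sigma$ with its $y$-th coordinate set to $+1$ and $-1$. Define
\[
A_y(\sigma):=\big\{x:\ y\in D_\alpha(x)\text{ and }\sigma\text{ vanishes on }D_{\alpha+\eta}(x)\setminus\{y\}\big\}.
\]
This set does not depend on $\sigma_y$. For a fixed $\sigma$, the sets $A_y(\sigma)$ with $\sigma_y\ne0$ are pairwise disjoint.

\begin{lemma}\label{lem:bumps}
Let $w$ be a segment from $x$.
\begin{enumerate}
\item[(a)] If $x\notin X$, then $G_\sigma(x)=0$. If moreover $z_h\in U$, then $\Gamma_\sigma(w)>\eta$.
\item[(b)] If $x\in A_y(\sigma)$, then $\Gamma_{\sigma^{y,+}}(w)+\Gamma_{\sigma^{y,-}}(w)\ge\eta/2$.
\end{enumerate}
\end{lemma}
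\begin{proof}
(a) If $z_h\notin U$, then $u_\sigma(z_h)-\Gamma(w)\le0$. If $z_h\in U$, let $y$ be a point of $D$ nearest to $z_h$. Since $g(y|x)>\alpha+2\eta$,
\[
u_\sigma(z_h)\le\alpha+\eta-\|z_h-y\|<\Gamma(w)-\eta .
\]
This holds for every segment from $x$, so $G_\sigma(x)=0$. The second claim follows from \eqref{eq:newgap}.

(b) Let $v:=\alpha-g(y|x)\ge0$, and take a segment attaining $g(y|x)$. Moving its last action by at most one period, we can make $\psi$ equal to either $\eta$ or $-\eta$. The move increases the quantity minimized in $g(y|x)$ by at most $(L_0+1)\cdot\eta/(2L_0+2)=\eta/2$. Hence $G_{\sigma^{y,\pm}}(x)\ge v+\eta/2$ for both signs.

Now consider $w$. Any $y'\ne y$ with $\sigma_{y'}\ne0$ has $g(y'|x)>\alpha+\eta$, so its term in $u_\sigma(z_h)$ is less than $\Gamma(w)$. Therefore
\[
u_{\sigma^{y,\pm}}(z_h)-\Gamma(w)\le\max\{0,\ v\pm\psi(z_h)\}.
\]
For one of the two signs the right-hand side is at most $v$. For that sign, \eqref{eq:newgap} is at least $\eta/2$. For the other it is non-negative.
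\end{proof}

\paragraph{Choice of $T'$}
Set
\[
b:=\frac{N'}{1440\cdot7^d\,\eps^2}=\frac{\Phi}{5760\cdot7^dH\ell^2\eps},\qquad T':=\Big\lfloor\frac b{2\kappa\theta}\Big\rfloor.
\]
Since $\theta\ge\theta_0$, we have $T'\le bHT\eps/\Phi\le T$. Also $b/(2\kappa\theta)\gtrsim\sqrt T/\ell^2$, so $T'\ge1$ when $T_0$ is large enough. Rounding then loses a factor of at most $2$, and
\begin{equation}\label{eq:Tprime}
T'\theta\eps\asymp b\eps\asymp\Phi/\ell^2.
\end{equation}

\paragraph{Proof of (ii)}
The first inequality holds because regret is non-decreasing in time. For the second, we use a sparse version of Assouad's method \citep[see][]{tsybakov09}.

Fix an algorithm. Let $\bP_\sigma$ be the law of its internal randomness and its first $T'$ episodes in $\cM_\sigma$. Let $x^t$ and $w^t$ be the state at stage $h_0$ and the segment of episode $t$. The expected regret $R(\sigma):=\bE_\sigma[\cR_{\cM_\sigma}(T')]$ is at least $\bE_\sigma\sum_{t\le T'}\Gamma_\sigma(w^t)$. If $R(\sigma)>b\eta$ for some $\sigma$, we are done, since $b\eta\asymp\Phi/\ell^4$. So assume that $R(\sigma)\le b\eta$ for all $\sigma$.

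\emph{Few centers are explored.} Let $n_y$ be the number of $t\le T'$ with $z_h^t\in U_y$, and let
\[
O(\sigma):=\big\{y\in D:\bE_\sigma[n_y]>1/(720\eps^2)\big\}.
\]
By Lemma~\ref{lem:regular}(a), the expected number of episodes with $x^t\in X$ is at most $2\kappa\theta T'\le b$. By Lemma~\ref{lem:bumps}(a), the expected number with $x^t\notin X$ and $z_h^t\in U$ is at most $R(\sigma)/\eta\le b$. Thus $\sum_y\bE_\sigma[n_y]\le2\cdot7^db=N'/(720\eps^2)$, and $|O(\sigma)|\le N'$ for every $\sigma$.

\emph{An unexplored center causes regret.} Define
\[
R_y(\sigma):=\bE_\sigma\sum_{t\le T'}\indi{x^t\in A_y(\sigma)}\,\Gamma_\sigma(w^t).
\]
By disjointness, $R(\sigma)\ge\sum_{y:\sigma_y\ne0}R_y(\sigma)$. Let $y\in D\setminus O(\sigma)$. Two Bernoulli laws whose means lie in $[\frac14,\frac78]$ and differ by at most $3\eps$ have KL divergence at most $\frac{64}7(3\eps)^2\le90\eps^2$. By the chain rule,
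\[
\mathrm{KL}(\bP_\sigma,\bP_{\sigma^{y,\pm}})\le90\eps^2\,\bE_\sigma[n_y]\le\tfrac18 .
\]
By Pinsker's inequality and the triangle inequality, $\bP_{\sigma^{y,+}}$ and $\bP_{\sigma^{y,-}}$ are within total variation distance $\frac12$.

For each $t$, the two laws of the history before episode $t$ (internal randomness included) thus share a component of mass at least $\frac12$. Given that history, $(x^t,w^t)$ has the same law in both MDPs, and $x^t\in A_y(\sigma)$ with probability at least $\nu(A_y(\sigma))/\kappa$. Integrating Lemma~\ref{lem:bumps}(b) over the shared component gives
\begin{equation}\label{eq:twopoint}
R_y(\sigma^{y,+})+R_y(\sigma^{y,-})\ge\frac{T'\eta}{4\kappa}\,\nu(A_y(\sigma))\qquad\text{for }y\in D\setminus O(\sigma).
\end{equation}

\emph{Averaging.} Let $q:=1/(2^{i+3}\ell)$. Draw the $\sigma_y$ independently, equal to $+1$ and to $-1$ with probability $q/2$ each, and to $0$ otherwise. Write $\mathbf E$ for the expectation over $\sigma$. By independence and \eqref{eq:twopoint},
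\begin{equation}\label{eq:average}
\mathbf E\,R(\sigma)\ge\frac q2\sum_{y\in D}\mathbf E\big[R_y(\sigma^{y,+})+R_y(\sigma^{y,-})\big]\ge\frac{qT'\eta}{8\kappa}\ \mathbf E\!\!\sum_{y\in D\setminus O(\sigma)}\!\!\nu(A_y(\sigma)).
\end{equation}
Apply Lemma~\ref{lem:regular}(b) with $O=O(\sigma)$. It gives a set of states of measure at least $\theta/\ell$. If $x$ is in this set and $\sigma$ vanishes on $D_{\alpha+\eta}(x)$, then $x\in A_y(\sigma)$ for at least $2^i$ centers $y\in D\setminus O(\sigma)$.

This set is contained in $X':=\{x\in X:|D_{\alpha+\eta}(x)|<2^{i+1}\}$, which does not depend on $\sigma$. The states $x\in X'$ such that $\sigma$ does not vanish on $D_{\alpha+\eta}(x)$ have expected measure at most $2\theta\cdot2^{i+1}q=\theta/(2\ell)$. So the last expectation in \eqref{eq:average} is at least $2^i\theta/(2\ell)$. By \eqref{eq:Tprime},
\[
\max_\sigma R(\sigma)\ge\frac{T'\theta\eta}{128\,\kappa\ell^2}\asymp\frac\Phi{\ell^6}.
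\]

\paragraph{Proof of (iii)}
Fix $\sigma$ and let $\zeta:=6\kappa\theta\eps$. By Lemma~\ref{lem:bumps}(a), $G_\sigma$ vanishes outside $X$. If $h_0>1$, its mean under any $p_{h_0-1}(\cdot|z)$ is therefore at most $\zeta$. By backward induction, at stages before $h_0$ the optimal value functions and Q-functions increase by amounts in $[0,\zeta]$. The value gaps at those stages thus decrease by at most $\zeta$. After stage $h$ they are unchanged. With \eqref{eq:newgap}, the gaps $\Gamma$ and $\Gamma_\sigma$ of a feasible trajectory in $\cM$ and $\cM_\sigma$ satisfy
\begin{equation}\label{eq:transfer}
\Gamma\le\Gamma_\sigma+H\zeta+u_\sigma(z_h).
\end{equation}
A policy induces the same law of trajectories in both MDPs. We now bound the term of $\Phi^{\cM_\sigma}(T')$ at each scale $\eps'$.
\begin{itemize}
\item If $\eps'\le H\zeta$, the empty set costs at most $T'H\zeta\lesssim\Phi$, by \eqref{eq:Tprime}.
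\item If $H\zeta<\eps'\le\eta$, consider a trajectory with $\Gamma_\sigma\le\eps'$ and $s_{h_0}\notin X$. Lemma~\ref{lem:bumps}(a) gives $z_h\notin U$, so $\Gamma\le2\eps'$ by \eqref{eq:transfer}. The event $s_{h_0}\in X$ has probability at most $2\kappa\theta$. The term is thus at most $\Phi_2(T')+2\kappa\theta T'\eps'$, with $\Phi_2$ computed in $\cM$. This is $\lesssim\Phi$ by Lemma~\ref{lem:phi} and \eqref{eq:Tprime}.
\item If $\eps'>\max\{H\zeta,\eta\}$, then $\Gamma_\sigma\le\eps'$ implies $\Gamma\le2\eps'+3\eps\le(2+3\ell(\ell+1))\eps'$. By Lemma~\ref{lem:phi}, the term is $\lesssim\ell^{2d+2}\Phi$.
\end{itemize}

\paragraph{Proof of (iv)}
Let $C\subset[H]\times\cB_\eps$ satisfy $|C|\le N/(2\cdot7^d)$. Let $\widehat C$ be the set of centers within distance $3\eps$ of a stage-$h$ cell of $C$, so that $|\widehat C|\le N/2$. By Lemma~\ref{lem:regular}(c), for a set of states $x$ of measure at least $\theta$, there is some $y\in Y_{3\eps}(x)\setminus\widehat C$. A segment attaining $g(y|x)$ has gap at most $3\eps$. It ends within $3\eps$ of $y$, hence outside the stage-$h$ cells of $C$.

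The policy that follows such a segment when one exists, and acts optimally at all other times, shows that $\esc_{3\eps}(C)\ge\theta/\kappa$. Therefore, in $\cM$,
\[
\Phi_3(T')\ge\min\Big\{\frac N{2\cdot7^d\eps},\ \frac{T'\theta\eps}\kappa\Big\}\gtrsim\frac\Phi{\ell^2}.
\]
Lemma~\ref{lem:phi} gives the same bound for $\Phi_1(T')$, up to a constant. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Let $H=2$, $\cS=[0,1]^2$ and $\cA=[0,1]$. The initial state is fixed and all mean rewards are $\frac12$. For $a_1\le\frac13$, the state $s_2$ is uniform on the row $[0,1]\times\{3a_1\}$. For $a_1\ge\frac23$, it is uniform on the column $\{3a_1-2\}\times[0,1]$. In between, its law interpolates linearly between the laws at $\frac13$ and $\frac23$. Assumption~\ref{as:lip} holds with $L_p=3$.

\paragraph{The complexity}
Every trajectory has $\Gamma=0$. If $a_1$ is uniform on $[0,\frac13]$ and $a_2$ is independent and uniform on $\cA$, then $z_2$ is uniform on $\cZ$. So if $|C|\le\eps^{-3}/2$, some fixed pair of actions leaves $C$ with probability at least $\frac12$. Hence
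\[
\Phi^\cM(T)\ge\tfrac12\sup_\eps\min\{\eps^{-4},T\eps\}\ge T^{4/5}/4 .
\]
The perturbations allowed by (i) therefore take values in $[0,\rho]$ with $\rho:=2KT^{-1/5}$. Under such a perturbation, no episode has regret above $\rho$.

\paragraph{The algorithm}
Let $\xi:=T^{-8/35}$. Each estimate below holds with probability at least $1-T^{-3}$ by the Chernoff and Hoeffding inequalities, once the constants in the sample sizes are large enough. At most $O(T)$ estimates are made, so their failures contribute $O(1)$ to the expected regret.

To \emph{survey} a row or a column, play the first action that leads to it, followed by a uniform second action, for $\Theta(\xi^{-4}\log T)$ episodes. A histogram with $\lceil1/\xi\rceil^2$ bins then estimates $r_2(s,a)$ within $O(\xi)$, for all $s$ on the line and all $a$. It also estimates $V_2^\star$ on the line within $O(\xi)$.

The algorithm first surveys $k=\Theta(\rho^2\xi^{-2}\log T)$ rows and $k$ columns, at independent uniform positions. A fixed row meets the surveyed columns at $k$ independent uniform points, and $V^\star_2$ ranges in an interval of length $\rho$. Averaging the estimates at these points gives the mean of $V_2^\star$ on that row within $O(\xi)$. We do this for a $\xi$-grid of rows, and likewise for columns. By Lipschitz continuity and linearity, this gives $\int V_2^\star\,dp_1(\cdot|s_1,a)$ within $O(\xi)$ for every $a$.

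Another $O(\xi^{-3}\log T)$ episodes estimate $r_1(s_1,\cdot)$ within $O(\xi)$, and hence $Q_1^\star(s_1,\cdot)$ as well. The algorithm selects the best estimated first action and surveys the one or two lines to which it leads. From then on it plays the greedy policy, which is $O(\xi)$-optimal.

Exploration takes $\widetilde O(\rho^2\xi^{-6})=\widetilde O(T^{34/35})$ episodes. The expected regret is therefore
\[
\widetilde O\big(\rho\,T^{34/35}+T\xi\big)=\widetilde O\big(T^{27/35}\big).
\]
Since $27/35=4/5-1/35$, this proves the proposition. \qed

\end{document}
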